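\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\begin{document}
\title{Two Buffer Slots per Hop Asymptotically Maximize Qubit Throughput on Long Decohering Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A qubit that crosses a chain of repeaters decoheres at every hop, and random service times make qubits wait for one another. We consider a path of $n$ stations with i.i.d.\ non-preemptive service times, whose law is arbitrary apart from having positive variance and an exponential moment. Qubits are generated on request after a random delay of finite mean, and a qubit delivered after time $T$ earns $e^{-\kappa T}$. A central controller may time the requests and may hold, reorder and discard qubits.

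We find the largest reward rate over all causal policies, to first order, when $\kappa\to0$ and $\kappa n\to\infty$. It is the same for two slots per station as for unlimited buffers, and it is given by a series in the largest eigenvalues of Gaussian random matrices. If also $\kappa\sqrt n\to0$, the best policy that keeps qubits in order attains the fraction $2/e$ of this optimum. In that range we also treat any fixed multi-user network of long paths joined at junctions with unlimited memory. Its optimum is the value of a linear program, which for one user reduces to an effective resistance with service-time variances as resistances.
\end{abstract}
\begin{IEEEkeywords}
Quantum Communication; Qubit Decoherence; Finite Buffers; Last-Passage Percolation
\end{IEEEkeywords}

\section{Introduction}
Long-distance quantum communication proceeds hop by hop. At each repeater a qubit sits in a small memory until the outgoing link has served it, and it decoheres all the while. Since service times are random, sending qubits more often makes them wait longer. The natural figure of merit is the \emph{goodput}, the rate at which qubits arrive uncorrupted.

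Priyanka, Chatterjee and Kalyani \cite{pck} studied one such hop, with a two-slot buffer, general service times and a random generation delay. Their control is a constant lag before the next request, and they give sufficient conditions for the best lag to be zero. They leave other buffer architectures and multi-user networks open. Their model raises three questions. What is the largest goodput that any policy can reach? How much is lost by having only two slots? How much is lost by controlling only the generation times? We answer all three for long paths.

Queues with waiting-time-dependent qubit errors were studied as channels in \cite{qtq,additive}, and this was extended to Jackson networks in \cite{jackson}. Repeater chains have been analyzed for given request processes \cite{andrade}, and their source rate has been tuned by reinforcement learning \cite{cacc}. These works optimize within particular families of policies. Serving the youngest job first is known to be good when service is exponential and preemptive. It is optimal for exponentially decaying rewards in a single queue of identical jobs \cite{dalal}, and for the age of information in multi-hop networks \cite{bedewy}. For other service laws, \cite{bedewy} proves age optimality among work-conserving non-preemptive policies and, under further assumptions, a bound on the gap to the optimal age. We know of no earlier determination of the optimal multi-hop goodput for general non-preemptive service or for finite buffers.

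Our analysis uses the known links between queues in series, last-passage percolation and random matrices \cite{gw,bary,martin}. Those results describe an uncontrolled first-come first-served line. Here they determine the value of a control problem.

\subsection{Main Contributions}
All results are first-order asymptotics for $n$ hops and decoherence rate $\kappa$, with $\kappa\to0$ and $\kappa n\to\infty$. Thus the loss per hop is small and the end-to-end loss is large. Service times have mean $m$, variance $\sigma^2>0$ and an exponential moment. The controller is central and may discard qubits.

The first contribution is the optimal goodput over all causal policies (Theorem~\ref{thm:path}). Two slots per station do as well as unlimited buffers, and the law of the generation delay drops out. The upper bound is elementary. The main work is a two-slot schedule in which urgent qubits pass the others and are delivered essentially as fast as if the others were absent.

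The second contribution is the exact limit of lag control when $\kappa\sqrt n\to0$ (Theorem~\ref{thm:order}). In this range the optimal goodput is $e^{-\kappa nm}/(2\kappa n\sigma^2)$. If qubits stay in order, the best possible value is $e^{-\kappa nm}/(e\kappa n\sigma^2)$, whatever the feedback and the buffer size. So the second slot is worth a factor $e/2$, provided it is used for passing, and further slots are worth nothing to first order.

The third contribution, again for $\kappa\sqrt n\to0$, concerns a fixed network of long two-slot paths joined at junctions with unlimited memory. We reduce the joint choice of generation, routing and scheduling for any number of users to a linear program (Theorem~\ref{thm:net}). For one user the program has an electrical solution (Corollary~\ref{cor:ohm}).

\subsection{Organization}
Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} contains the results and the passing schedule. Section~\ref{sec:concl} lists what remains open. Three longer proofs are in the appendices.

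\section{System Model}
\label{sec:model}
A \emph{path} is a generator followed by stations $1,\dots,n$. The generator handles one request at a time. Its delays are i.i.d.\ copies of $D$, with $\EX[D]<\infty$. A new qubit enters station 1 at once or is lost.

Each station has one server and $B$ slots, and the qubit in service takes one of the slots. A qubit must be served at every station in turn. After service it keeps its slot until it is moved to a free slot of the next station. It is delivered when it leaves station $n$.

Service times are i.i.d.\ copies of $S>0$, independent of the delays. They have mean $m$ and variance $\sigma^2>0$, and $\EX[e^{cS}]<\infty$ for some $c>0$. A service cannot be interrupted, and its length is unknown until it ends.

A \emph{policy} sees the whole past and may randomize. It decides when to request a qubit, when and whom each server serves, and when served qubits move. It may discard any qubit. If that qubit is in service, the server stays busy until the service ends. With $T_i$ the time from the birth of qubit $i$ to its delivery, the goodput is
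\[
G=\liminf_{t\to\infty}\frac1t\,\EX\Big[\sum_{i\text{ delivered by }t}e^{-\kappa T_i}\Big].
\]
Let $G_B^*$ be its supremum over policies. The lag policies of \cite{pck} belong to the case $n=1$, $B=2$.

The laws of $S$ and $D$ are fixed, $n\to\infty$, and
\begin{equation}\label{eq:regime}
\kappa\to0,\qquad \kappa n\to\infty .
\end{equation}
Put $M=\EX[e^{-\kappa S}]$, $\theta=\kappa\sigma\sqrt n$ and $K=\theta^{-2}$. Some results also assume
\begin{equation}\label{eq:weak}
\kappa\sqrt n\to0 .
\end{equation}
We write $a\sim b$ for $a/b\to1$, and $o_P(1)$ for a term that tends to zero in probability.

\subsubsection*{Application in Quantum Communication}
Under erasure or depolarizing noise of rate $\kappa$, a qubit is intact after time $T$ with probability $e^{-\kappa T}$. Hence $G$ is the rate of intact deliveries. We assume that each qubit has a classical label, so that the receiver can undo any reordering. No policy below copies a qubit.

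\subsubsection*{Application in Delay Sensitive Communications}
If packets have independent exponential deadlines that the network cannot see, then $G$ is the rate of packets delivered on time.

\section{Analytical Approach}
\label{sec:analysis}
\subsection{Optimal goodput of a long path for general service and delay distributions}
Let $\lambda_k$ be the largest eigenvalue of a $k\times k$ Hermitian matrix $X$ with density proportional to $\exp(-\operatorname{tr}X^2/2)$. Define
\[
\Phi(\theta)=e^{-\theta^2/2}\sum_{k\ge1}\EX[e^{-\theta\lambda_k}].
\]

\begin{theorem}\label{thm:path}
Under \eqref{eq:regime}, for every $2\le B\le\infty$,
\[
G_B^*\sim\kappa M^n\,\Phi(\kappa\sigma\sqrt n).
\]
In particular, $G_B^*\sim e^{-\kappa nm}/(2\kappa n\sigma^2)$ if $\theta\to0$, and $G_B^*\sim\kappa M^n$ if $\theta\to\infty$.
\end{theorem}

The proof is completed in Sec.~\ref{sec:proof1}. We begin with the upper bound. For an array $S(k,j)$ of i.i.d.\ copies of $S$, let
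\[
L(k,j)=\max\{L(k-1,j),L(k,j-1)\}+S(k,j),
\]
with $L=0$ on the axes. This \emph{last-passage time} is the largest weight of a monotone lattice path from $(1,1)$ to $(k,j)$. We use three published facts.
\begin{itemize}
\item[(F1)] For fixed $k$, $(L(k,n)-nm)/(\sigma\sqrt n)$ converges in law to $\lambda_k$ \cite{gw,bary}. Also $\lambda_k/\sqrt k\to2$ in probability \cite{agz}.
\item[(F2)] $\EX[L(k,n)]\le nm+(2+o(1))\sigma\sqrt{nk}$ as $k/n\to0$ \cite[(2.3) and Thm.~2.4]{martin}.
\item[(F3)] Put i.i.d.\ copies of $\xi\ge0$ on $\mathbb Z^2$. The largest weight of a connected set of $r$ sites containing a given site has mean at most $Cr\int_0^\infty\PR(\xi>s)^{1/2}ds$, with $C$ absolute \cite[Prop.~3.4]{martin}.
\end{itemize}

\begin{lemma}\label{lem:upper}
Fix any policy, any $B$ and a time $s\ge0$. Call a qubit \emph{young} if it enters station 1 at or after $s$. The system can be coupled with an array so that the $k$th young delivery occurs no earlier than $s+L(k,n)$, for every $k$. Consequently, for convex integrable $f\ge0$ on $[0,\infty)$,
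\[
\limsup_{t\to\infty}\frac1t\EX\Big[\sum_{i\text{ delivered by }t}\!\!f(T_i)\Big]\le\sum_{k\ge1}\EX|f'(L(k,n))| .
\]
\end{lemma}
\begin{proof}
Let $S(k,j)$ be the length of the $k$th service given to a young qubit at station $j$, and draw all other services from a separate array. This does not change the law of the system. The $k$th young service at station $j$ cannot start before the previous one has ended, nor before $k$ young services have ended at station $j-1$. By induction it ends no earlier than $s+L(k,j)$.

The function $\psi=|f'|$ is non-increasing. A qubit that enters at $a$ and is delivered at $d$ earns
\[
f(d-a)=f(d)+\int_0^a\psi(d-s)\,ds .
\]
Sum this over the qubits delivered by $t$. The terms $f(d)$ have expected total at most $\sum_k\EX[f(L(k,n))]$. This is finite, because $L(k,n)$ is at least a sum of $k$ service times. For each $s\in[0,t]$ only young qubits contribute to the integrand, so its mean is at most $\sum_k\EX[\psi(L(k,n))]$.
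\end{proof}

The next lemma evaluates this bound. It is proved in Appendix~\ref{app:limits}.

\begin{lemma}\label{lem:limits}
Assume \eqref{eq:regime}, and in (b)--(d) also \eqref{eq:weak}.
\begin{itemize}
\item[(a)] $\sum_k\EX[e^{-\kappa L(k,n)}]\sim M^n\Phi(\theta)$. Moreover, $\Phi(\theta)\sim1/(2\theta^2)$ as $\theta\to0$, and $\Phi(\theta)\to1$ as $\theta\to\infty$.
\item[(b)] For $x>0$ and $n'=n+O(K)$, $\kappa(L(\lceil xK\rceil,n')-nm)\to2\sqrt x$ in probability.
\item[(c)] For $u\ge0$, let $Q(u)$ be the number of $k$ with $\kappa(L(k,n)-nm)\le u$. Then $Q(u)/K\to u^2/4$ in $L^1$.
\item[(d)] Let $H$ be convex on $\mathbb R$, with $H(\infty)=0$ and $|H'(u)|\le C(e^{-u/2}+e^{-zu})$ for some $C$ and $z\ge1$. Uniformly over policies, the long-run rate of $\sum_iH(\kappa(T_i-nm))$ is at most
\[
\frac{1}{2\kappa n\sigma^2}\Big(\int_0^\infty H(u)\,du+o(1)\Big).
\]
\end{itemize}
\end{lemma}

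\subsection{A passing schedule for two-slot buffers}
Lemma~\ref{lem:upper} ignores the obstruction of young qubits by older ones. We now show that two slots make such obstruction negligible.

Suppose $N$ qubits are to cross an empty path. They have fixed release times $0\le a_1\le\dots\le a_N$ and fixed priorities in $\{1,\dots,J\}$. Their order along the path is described by \emph{positions} $1,\dots,N$, with position 1 in front. Qubit $i$ starts in position $i$.

The \emph{cell} $(i,j)$, $0\le j\le n$, is the visit of position $i$ to station $j$, where station 0 is the generator. It belongs to \emph{round} $i+j$; the same shear of the lattice is used in \cite[Sec.~4]{martin}. Let $S(i,j)$ be the $i$th service time at station $j$.

We first define an \emph{ideal schedule} with the truncated times $\hat S=\min(S,y)$, where $y=\sqrt{\kappa n}$. Position $i$ gives up station $j$ at time $F(i,j)$, where
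\begin{align*}
F(i,0)&=\max\{a_i,\,F(i-1,1)\}+D_i,\\
F(i,j)&=\max\{F(i,j-1)+w(i,j),\,F(i-1,j+1)\}.
\end{align*}
Terms with nonexistent cells are omitted. A cell with $j\ge1$ is \emph{blocked} if the second term is strictly the larger one.

Let $p_t(i)$ be the priority in position $i$ after round $t$. For $3\le j\le n$, there is a \emph{swap at $i$} in round $t=i+j$ if
\begin{enumerate}
\item cell $(i+1,j-2)$ is blocked,
\item $p_{t-1}(i+1)>p_{t-1}(i)$, and
\item there is no swap at $i-1$ in round $t$.
\end{enumerate}
A swap exchanges the qubits in positions $i$ and $i+1$ and sets $w(i,j)=\hat S(i+1,j-1)+\hat S(i,j)$. In all other cells $w=\hat S$.

Physically, a swap works as follows. By condition 1, the two qubits enter stations $j$ and $j-1$ at the same instant, $F(i,j-1)=F(i+1,j-2)$. The front qubit waits unserved. The rear one is served at $j-1$, moves into the second slot of station $j$, and is served there. It leaves at time $F(i,j)$, which equals $F(i+1,j-1)$ by the recursion. Station $j-1$ admits nobody until then. At that moment the overtaken qubit is alone and unserved in station $j$, exactly as if it had just entered in position $i+1$.

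Fix a level $q$ and call a qubit \emph{urgent} if its priority is at least $q$. Let $a'_x$ be the $x$th urgent release time.

\begin{lemma}\label{lem:ideal}
There is an array $S'$ of i.i.d.\ copies of $S$ such that, for every $k$, the $k$th urgent delivery in the ideal schedule occurs by time
\[
\max_{x\le k}\{a'_x+L'[x,k]\}+\sum_{i\le N}D_i+16JNy .
\]
Here $L'[x,k]$ is the last-passage time of $S'$ over rows $x,\dots,k$ and columns $1,\dots,n+N$.
\end{lemma}
\begin{proof}
Extend $S(i,j)$ to all integers $j$ by independent copies. Set $S'(r,t)=S(i,t-i)$, where $i$ is the $r$th urgent position under $p_t$, and call $r$ the \emph{rank} of that cell. The vector $p_t$ depends only on the delays and on the service times of rounds before $t$. Hence $S'$ is i.i.d.

Induction on the recursion, with $w\le2y$ and $F(i-1,j)\le F(i,j-1)$, gives
\begin{align}
F(i,j)&\le F(i,j-1)+2y\qquad(j\ge1),\label{eq:incr}\\
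F(i,j)&\le a_i+\textstyle\sum_{h\le i}D_h+2(i+j)y.\label{eq:entry}
\end{align}

Start at the cell $(i,n)$ of the $k$th urgent delivery, which has rank $k$. Walk backwards through urgent cells until $j=0$, as follows. At a cell $(i,j)$ of round $t$:
\begin{itemize}
\item[(A)] If the cell is blocked and $p_t(i-1)\ge q$, go to $(i-1,j+1)$. Then $F$ is unchanged and the rank falls by one.
\item[(B)] Otherwise go to the cell of round $t-1$ with the same rank. This is $(i+1,j-2)$ if a swap at $i$ in round $t$ displaced a non-urgent qubit, and $(i,j-1)$ if not. In both cases the new value of $F$ is $F(i,j-1)$.
\end{itemize}
Call a step (B) \emph{ordinary} if $(i,j)$ is not blocked and there is no swap at $i$ in round $t$. It lowers $F$ by $\hat S(i,j)\le S'(r,t)$, where $r$ is the rank. Call the other steps (B) \emph{exceptional}. By \eqref{eq:incr}, each of these lowers $F$ by at most $2y$.

We claim that at most $7JN$ steps are exceptional. First, the position changes at most $N$ times along the walk. Indeed, each decrease lowers the rank. Each increase adds one to the number of non-urgent qubits ahead, and no other step changes that number.

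Next, let $\Pi_t(b)=\sum_{h\le b}p_t(h)\in[0,JN]$. This is non-decreasing in $t$, and a swap at $b$ raises it by at least 1. It changes by at most $J$ when $b$ changes by one. Take any sequence $(b_t)$, over consecutive rounds, with total variation at most $N$. The number of rounds $t$ with a swap at $b_t$ is then at most
\begin{equation}\label{eq:potential}
\sum_t\big[\Pi_t(b_t)-\Pi_{t-1}(b_t)\big]\le JN+JN .
\end{equation}

At an exceptional step, either there is a swap at $i$ in round $t$, or the cell is blocked by a non-urgent qubit. In the second case, either $j=n-1$, or the rule forces a swap at $i-1$ or at $i-2$ in round $t+1$. At most $N$ cells have $j=n-1$. Three applications of \eqref{eq:potential} prove the claim.

The walk ends at a cell $(i,0)$ of some rank $x\le k$. Swaps of rounds up to $i$ involve only positions below $i$, so $a_i=a'_x$. The ordinary steps use distinct rounds, with ranks in $[x,k]$ that are non-decreasing in the round. Their total is therefore at most $L'[x,k]$. Adding $14JNy$ and the bound \eqref{eq:entry} for $F(i,0)$ finishes the proof.
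\end{proof}

The true service times are not truncated. The controller therefore follows the ideal schedule as the necessary information arrives, in the manner of a conservative distributed simulation \cite{chandy}.

\begin{lemma}\label{lem:real}
A causal policy with two slots (one slot if $J=1$) carries out the same swaps with the true service times. All its deliveries are at most $Z$ later than in the ideal schedule, where
\[
\EX[Z]\le C(n+N)\int_y^\infty\PR(S>s)^{1/2}ds .
\]
\end{lemma}
\begin{proof}
Qubit $i$ is requested once time $a_i$ has come and position $i-1$ has given up station 1. On entering a station, a position waits until the observations determine whether it takes part in a swap in this round of the ideal schedule. In a swap, the front qubit also waits for its partner. All services and moves are otherwise made as early as possible, in the way described above.

The \emph{parents} of $(i,j)$ are those of $(i,j-1)$, $(i-1,j+1)$ and $(i+1,j-2)$ that exist. Let $\xi=S-\hat S$, with $\xi=0$ where there is no service, and define
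\[
Z(i,j)=Z^-(i,j)+\xi(i,j)+\xi(i+1,j-1),
\]
where $Z^-(i,j)$ is the largest value of $Z$ at a parent, or zero. Assign both services of a swap to its front cell. We show, by induction on the round and then the position, that every event of cell $(i,j)$ occurs at most $Z(i,j)$ after its ideal time.

This is clear for $j=0$. For $j\ge1$, let $\tau=F(i,j-1)$. Take any service or generation of an ancestor cell whose ideal start is some $\tau'\le\tau$. By induction it really starts by $\tau'+Z^-$. So at time $\tau+Z^-$ it has either ended or been watched for at least $\tau-\tau'$.

The ideal schedule is causal, and its evolution on the ancestors depends on no other cells. These observations therefore determine that evolution up to ideal time $\tau$. In particular, they determine whether there is a swap at $i$ or at $i-1$ in round $i+j$.

By time $\tau+Z^-$, position $i$ has entered station $j$. If there is a swap at $i$, position $i+1$ has also entered station $j-1$. The services of the cell thus end by $\tau+w(i,j)+Z(i,j)$. The position ahead gives up station $j+1$ by $F(i-1,j+1)+Z^-$. This completes the induction.

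Take $Z=Z(N,n)$, the largest of these values. A chain of parents has at most $n+N$ steps that lower the round, and at most $n+2N$ others. So $Z$ is at most twice the $\xi$-weight of a connected set of $O(n+N)$ sites containing $(N,n)$. Now apply (F3).
\end{proof}

Call one run of this policy a \emph{frame}. For the rest of this subsection assume \eqref{eq:regime}, with $\theta$ bounded, $J$ fixed and $N=O(K)$. Then $\kappa Ny=O((\kappa n)^{-1/2})$ and $\kappa\EX[Z]=O(\kappa n\,e^{-c\sqrt{\kappa n}})$ for some $c>0$. Both tend to zero. Hence the true time $d_k$ of the $k$th urgent delivery satisfies, uniformly in $k$,
\begin{equation}\label{eq:key}
\kappa d_k\le\kappa\max_{x\le k}\{a'_x+L'[x,k]\}+o_P(1).
\end{equation}

\begin{lemma}\label{lem:frames}
Let $nm+Y/\kappa$ be the last delivery time of a frame that runs alone. Let $A\ge2$ and $\Lambda\ge1$. Frames can be started every $\Lambda/\kappa$ time units so that each runs as it would alone, except with probability at most
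\[
\PR(Y>\Lambda-2A)+8\theta^2/A^2+o(1).
\]
\end{lemma}
\begin{proof}
Give each frame its own service times and delays. Measured from the start of the frame, reserve station $j\in\{0,\dots,n\}$ for it during
\[
[\,jm-A/\kappa,\ jm+(\Lambda-A-1)/\kappa\,].
\]
Discard the rest of the frame as soon as it would use a station outside this window, or finds the station still busy with an earlier frame.

Work left by the frame started $r$ periods earlier can interfere only if it lasts longer than $r/\kappa$. The probability of any interference is at most $Nn\sum_{r\ge1}\PR(S>r/\kappa)+N\kappa\EX[D]=o(1)$.

A frame running alone does not use station $j$ before $\sum_{h<j}S(1,h)$, nor after $nm+Y/\kappa-\sum_{h>j}S(N,h)$. By Kolmogorov's inequality, all these sums are within $A/(2\kappa)$ of their means, except with probability $8\theta^2/A^2$. If also $Y\le\Lambda-2A$ and $\kappa m\le1$, the frame respects every window.
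\end{proof}

When $\theta\to0$, frames provide a nearly deterministic timetable.

\begin{lemma}\label{lem:table}
Assume \eqref{eq:regime} and \eqref{eq:weak}, and fix $J$, $\delta>0$ and $\varepsilon\in(0,1)$. Give each of the classes $l=1,\dots,J$ one release time every $2\kappa n\sigma^2/\delta$ time units. For large $n$, there is a policy with two slots (one slot if $J=1$) that delivers all but an expected fraction $\varepsilon$ of class $l$ within
\[
nm+\big((l-\tfrac12)\delta+\varepsilon\big)/\kappa
\]
of release, for every $l$.
\end{lemma}
\begin{proof}
Subtract $nm$ from delivery times and measure time in units of $1/\kappa$. Each class then has $K\delta/2$ releases per unit time. Form a frame from the releases in $[0,\Lambda']$, with lower classes having higher priority. Let the period $\Lambda$ be $\Lambda'+J\delta+5$, rounded up to a multiple of the spacing. Releases between frames are dropped.

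Let classes $1,\dots,l$ be urgent and put $\rho=l\delta/2$. The $x$th urgent release is at $x/(K\rho)+o(1)$. Apply Lemma~\ref{lem:limits}(b) to the row intervals with ends on a fine finite grid, and use monotonicity. This gives, uniformly in $x\le k$,
\[
\kappa(L'[x,k]-nm)\le2\sqrt{(k-x)/K}+o_P(1).
\]
Since $2\sqrt u-u/\rho\le\rho$, \eqref{eq:key} shows that the $k$th urgent delivery occurs by $k/(K\rho)+\rho+o_P(1)$. In particular $Y\le\Lambda'+J\delta/2+o_P(1)$. By Lemma~\ref{lem:frames} with $A=2$, it suffices to study one frame alone.

Let $N_l(t)$ count the urgent deliveries by time $t\in[J\delta,\Lambda']$. We have just shown that $N_l(t)/K\ge\rho t-\rho^2-o_P(1)$. Conversely, each such qubit was either released before $t-2\rho$ or is young for that time. Lemmas~\ref{lem:upper} and~\ref{lem:limits}(c) give
\[
N_l(t)/K\le\rho(t-2\rho)+\rho^2+o_P(1).
\]
The two bounds agree. Subtracting the case $l-1$,
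\[
\frac{N_l(t)-N_{l-1}(t)}{K}\to\frac\delta2\Big(t-\big(l-\tfrac12\big)\delta\Big)
\]
in probability, and uniformly in $t$ by monotonicity. Qubits of the same class never swap. So, with probability tending to one, all class $l$ qubits released in $[J\delta,\Lambda'-J\delta-1]$ meet the stated bound. Take $\Lambda'$ large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:path}}
\label{sec:proof1}
Lemma~\ref{lem:upper} with $f(T)=e^{-\kappa T}$ and Lemma~\ref{lem:limits}(a) give the upper bound for $B=\infty$. It remains to match it with $B=2$. By passing to subsequences, we may assume that $\theta$ converges in $[0,\infty]$.

\emph{Case $\theta\to0$.} Lemma~\ref{lem:table} gives
\[
G_2^*\ge(1-\varepsilon)\frac{e^{-\kappa nm-\varepsilon}}{2\kappa n\sigma^2}\sum_{l\le J}\delta e^{-(l-1/2)\delta}.
\]
The sum tends to 1 as $J\to\infty$ and then $\delta\to0$.

\emph{Case $\theta\to\theta_0\in(0,\infty)$.} Fix $\delta>0$ and integers $J$ and $R$. A frame consists of batches $q=1,\dots,J$ of $R$ qubits each. Batch $q$ has priority $q$ and release time $q\delta/\kappa$. If qubit $i$ is in batch $q_i$ and is delivered at $t_i$, the frame earns at least
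\[
\sum_ie^{q_i\delta-\kappa t_i}\ge(1-e^{-\delta})\sum_{q=1}^J\ \sum_{i:q_i\ge q}e^{q\delta-\kappa t_i}.
\]
Apply \eqref{eq:key} at level $q$. For $k\le R$, the quantity $\kappa(d_k-nm)-q\delta$ is at most a variable that converges in law to $\theta_0\lambda_k$, by (F1). Likewise, $Y-J\delta$ is at most a variable that converges in law to $\theta_0\lambda_{JR}$.

Use Lemma~\ref{lem:frames} with $A=J^{2/3}$ and $\Lambda=J\delta+3A$. By (F1), the upper limit $\eta_J$ of the failure probability tends to zero as $J\to\infty$. Truncating each term at a constant $C$, we get
\begin{multline*}
\liminf\frac{e^{\kappa nm}G_2^*}{\kappa}\\
\ge\frac{(1-e^{-\delta})J}{\Lambda}\sum_{k\le R}\Big(\EX[\min(e^{-\theta_0\lambda_k},C)]-C\eta_J\Big).
\end{multline*}
Let $J\to\infty$, then $C,R\to\infty$, then $\delta\to0$. The right side tends to $e^{\theta_0^2/2}\Phi(\theta_0)$. This is the claim, since $e^{\kappa nm}M^n\to e^{\theta_0^2/2}$.

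\emph{Case $\theta\to\infty$.} Appendix~\ref{app:strong} shows that $G_1^*\ge(1-o(1))\kappa M^n$. \hfill$\square$

\subsection{Optimal goodput when qubits are kept in order}
A policy is \emph{order-preserving} if the qubits that it delivers leave in order of birth. This covers every first-come first-served policy, with any lag rule, feedback or discarding. It also covers every policy with $B=1$.

\begin{theorem}\label{thm:order}
Under \eqref{eq:regime} and \eqref{eq:weak}, for every $1\le B\le\infty$, the largest goodput of an order-preserving policy is
\[
(1+o(1))\,\frac{e^{-\kappa nm}}{e\,\kappa n\sigma^2}.
\]
In particular, $G_1^*/G_2^*\to2/e$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:table} with $J=1$ and $\delta=2$ approaches this value with one slot and constant spacing $\kappa n\sigma^2$.

For the converse, let a delivered qubit be born at $\alpha/\kappa$ and leave at $nm+\beta/\kappa$, and put $u=\beta-\alpha$. Since $\kappa K=1/(\kappa n\sigma^2)$, we must show that $\sum e^{-u}$ grows by at most $(1+o(1))K/e$ per unit of $\alpha$.

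Fix $A\ge1$. For $u\notin[0,A]$ we have $e^{-u}\le e^{-A/2}e^{-u/2}+e^{-Au}$. By Lemma~\ref{lem:limits}(d), such qubits contribute at most $K(e^{-A/2}+1/(2A)+o(1))$ per unit of $\alpha$.

Now consider a window of $\alpha$ of length $\Lambda$, shifted to $[0,\Lambda]$. Number the qubits born in it with $u\in[0,A]$ as $1,\dots,N$, in order. Fix $\varepsilon>0$ and apply Lemmas~\ref{lem:upper} and~\ref{lem:limits}(c) on a fine grid of times. With probability $1-o(1)$, uniformly in the policy and the window, the following holds for all $0\le s\le t\le\Lambda+A$: at most $K((t-s)^2/4+\varepsilon)$ qubits have $\alpha\ge s$ and $\beta\le t$. The same lemmas show that $N/K$ is uniformly integrable, so the exceptional event contributes $o(K)$.

On the good event, put $z=\varepsilon K$ and $C=e^{-2}+2\varepsilon$. As order is preserved, qubits $i,\dots,k$ all have $\alpha\ge\alpha_i$ and $\beta\le\beta_k$. Since $x^2/4\le e^{x-2}$ for $x\ge0$,
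\begin{equation}\label{eq:fifo}
z+k-i\le CKe^{\beta_k-\alpha_i}\qquad(i\le k).
\end{equation}
Set $\alpha_{N+1}=\Lambda$ and, for $r\in[0,1]$,
\[
\phi_k(r)=\max_{i\le k}\{\alpha_i+r\log(z+k-i)\}.
\]
Let $z_k(r)$ be the value of $z+k-i$ at a maximizer. Then $\phi_k(0)=\alpha_k$, and $\phi_k'=\log z_k$ except at finitely many points.

We use a weighted mean inequality, as in P\'olya's proof of Carleman's inequality \cite{polya}. By \eqref{eq:fifo}, Jensen's inequality and $\int_0^1\log r\,dr=-1$,
\[
e^{-u_k}\le CKe^{\phi_k(0)-\phi_k(1)}\le eCK\int_0^1\frac{r\,dr}{z_k(r)} .
\]
Keeping the same maximizer for $k+1$ gives
\[
\phi_{k+1}(r)-\phi_k(r)\ge r\log\Big(1+\frac1{z_k(r)}\Big)\ge\frac{z}{z+1}\,\frac r{z_k(r)} .
\]
The sum over $k$ telescopes, and so
\[
\sum_{k\le N}e^{-u_k}\le eCK\Big(1+\frac1z\Big)\Big(\Lambda+\log\Big(1+\frac Nz\Big)\Big).
\]
On the good event, $N/z\le1+(\Lambda+A)^2/(4\varepsilon)$. Divide by $K\Lambda$ and let $n\to\infty$, $\Lambda\to\infty$, $\varepsilon\to0$ and $A\to\infty$, in this order. The bound becomes $1/e$.
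\end{proof}

\subsection{Optimal goodput of multi-user networks}
Fix a finite directed graph whose vertices are \emph{junctions} with unlimited memory. Edge $e$ is a line of $b_en$ stations with $B$ slots each, where $b_e$ is a fixed positive integer. Edges have independent service times. Those of edge $e$ satisfy the assumptions of Sec.~\ref{sec:model}, with mean $m_e$ and variance $\sigma_e^2$. Put $\ell_e=b_enm_e$ and $v_e=b_e\sigma_e^2$.

Each of finitely many users $r$ has its own generator at one junction and a destination, reachable from it, at another. The policy may route qubits adaptively, but no qubit visits a junction twice. Time spent in junctions counts towards $T$. Let $G_r$ be the goodput of user $r$. Let $\tau_r$ be the least value of $\sum_{e\in P}\ell_e$ over its routes $P$, and call the minimizers its \emph{shortest routes}.

Fix weights $w_r\ge0$. Let $\mathcal P$ be the disjoint union of the users' sets of shortest routes, and let $w_P$ be the weight of the owner of $P$. Define
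\begin{equation}\label{eq:LP}
V=\sup\sum_{P\in\mathcal P}w_P\int\exp\Big(-\sum_{e\in P}u_e\Big)\nu_P(du).
\end{equation}
The supremum is over measures $\nu_P$ on $[0,\infty)^P$ such that, for each edge $e$, the sum of their $u_e$-marginals is at most the measure $du_e/(2v_e)$. In words, each edge acts as a bundle of deterministic lanes. Lanes are spread over the excess delays $u\ge0$ with density $1/(2v_e)$, and a qubit takes one lane on each edge of its route.

\begin{theorem}\label{thm:net}
Under \eqref{eq:regime} and \eqref{eq:weak}, for every $2\le B\le\infty$,
\[
\sup_{\text{policies}}\ \kappa n\sum_rw_re^{\kappa\tau_r}G_r\ \longrightarrow\ V .
\]
\end{theorem}
The proof is given in Appendix~\ref{app:net}.

\begin{corollary}\label{cor:ohm}
In Theorem~\ref{thm:net}, suppose there is one user. Let $\mathcal R$ be the minimum of $\sum_ev_ei_e^2$ over unit flows $(i_e)$ that are mixtures of shortest routes. Then the optimal goodput is
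\[
(1+o(1))\,\frac{e^{-\kappa\tau_1}}{2\kappa n\mathcal R}.
\]
\end{corollary}
Here $n\mathcal R$ is the effective resistance of the shortest routes when each hop is a one-way resistor whose resistance is its service-time variance.
\begin{proof}
Take $w_1=1$, and let $(\pi_P)$ be a minimizing mixture. The first-order conditions give $\sum_{e\in P}v_ei_e\ge\mathcal R$ for all $P\in\mathcal P$, with equality when $\pi_P>0$.

Let $\nu_P$ be the image of $\pi_P\,dx$ on $[0,\infty)$ under $x\mapsto(2v_ei_ex)_{e\in P}$. These measures are feasible and have value $\int_0^\infty e^{-2\mathcal Rx}dx=1/(2\mathcal R)$.

For the reverse bound we use the lengths $g_e=v_ei_e/\mathcal R$ from the theory of extremal length \cite{duffin}. They sum to at least 1 on each $P\in\mathcal P$. The function $ge^{-u/g}$, taken as zero at $g=0$, increases with $g$ when $u\ge0$. By convexity of the exponential, therefore,
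\[
\exp\Big(-\sum_{e\in P}u_e\Big)\le\sum_{e\in P}g_e\exp(-u_e/g_e).
\]
Integrating gives $V\le\sum_eg_e^2/(2v_e)=1/(2\mathcal R)$.
\end{proof}

\section{Conclusion}
\label{sec:concl}
When $\kappa\to0$ and $\kappa n\to\infty$, two-slot buffers lose nothing to first order. When also $\kappa\sqrt n\to0$, no choice of generation times can replace passing, and networks with unlimited junction memory reduce to a linear program in the service-time variances.

We have not treated bounded $\kappa n$, where the end-to-end survival probability stays away from zero. Other open cases are networks with small junction memories or without \eqref{eq:weak}, and controllers whose information arrives late.

\appendices
\section{Proof of Lemma \ref{lem:limits}}
\label{app:limits}
\emph{A lower-tail bound.} There are $\gamma,s_0>0$ such that, for $k\ge2$ and $0<s\le s_0$,
\begin{equation}\label{eq:tail}
\EX[e^{-s(L(k,n)-nm)}]\le e^{0.4s^2\sigma^2n-\gamma\min(k,\,s\sqrt{nk})}.
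\end{equation}
First let $k\le2n$. Split the columns into $\lfloor k/2\rfloor$ consecutive blocks of lengths $n_i\ge n/k$. Let $X_i$ and $X_i'$ be the sums of rows $2i-1$ and $2i$ over block $i$. Then $L(k,n)$ is at least
\[
\sum_i\max(X_i,X_i')=\tfrac12\sum_i(X_i+X_i')+\tfrac12\sum_i|X_i-X_i'| .
\]
H\"older's inequality with exponents $3/2$ and $3$ bounds the left side of \eqref{eq:tail} by
\[
\big(\EX[e^{-3s(S-m)/4}]\big)^{4n/3}\prod_i\big(\EX[e^{-3s|X_i-X_i'|/2}]\big)^{1/3}.
\]
The first factor is $\exp((3/8+o(1))s^2\sigma^2n)$ as $s\to0$.

By the central limit theorem and $\sigma>0$, there is $\gamma_0>0$ with $\PR(|X_i-X_i'|\ge\gamma_0\sqrt{n_i})\ge\gamma_0$ for every block length. So each remaining factor is at most $\exp(-\gamma_1\min(1,s\sqrt{n/k}))$ for some $\gamma_1>0$. This proves \eqref{eq:tail} for $k\le2n$. For $k>2n$, use $L(k,n)\ge L(2n,n)+\sum_{2n<i\le k}S(i,n)$ and $\EX[e^{-sS}]\le e^{-sm/2}$.

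\emph{Part (b).} We show that $W=(L(k,n)-nm)/(\sigma\sqrt{nk})\to2$ in $L^1$ when $k\to\infty$ and $k/n\to0$. This gives (b), since $K\to\infty$, $K/n\to0$ and $\kappa K\to0$.

Fix $r$ and put $q=\lfloor k/r\rfloor$. Using blocks along the diagonal, $L(k,n)$ is at least a sum of $q$ independent copies of $L(r,\lfloor n/q\rfloor)$. Normalized as in (F1), these have bounded second moments, by Doob's inequality applied to each row. Also $qm=o(\sqrt{nk})$. Hence $W$ is at least a variable that converges in $L^2$ to $\EX[\lambda_r]/\sqrt r$.

Since $\lambda_r$ is at least a diagonal entry of the matrix, (F1) and Fatou's lemma give $\liminf_r\EX[\lambda_r]/\sqrt r\ge2$. Thus $\EX[(2-W)^+]\to0$. By (F2), $\limsup\EX[W]\le2$, so $\EX|W-2|\to0$.

\emph{Parts (c) and (d).} Let $\psi$ be $|H'|$ or the indicator of $(-\infty,u]$. Then
\begin{multline*}
\frac1K\sum_k\EX[\psi(\kappa(L(k,n)-nm))]\\
=\int_0^\infty\EX[\psi(\kappa(L(\lceil xK\rceil,n)-nm))]\,dx .
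\end{multline*}
By \eqref{eq:tail}, and directly for $k=1$, the variables on the right have bounded second moments and means at most $Ce^{-c\sqrt x}$. By (b) and dominated convergence, the limit is $\int_0^\infty\psi(2\sqrt x)\,dx$.

For $\psi=|H'|$ the limit is $\frac12\int_0^\infty H$, and Lemma~\ref{lem:upper} gives (d). For the indicator we get $\EX[Q(u)]/K\to u^2/4$. By (b), the non-negative variable $Q(u)/K$ also converges in probability to $u^2/4$. This gives (c).

\emph{Part (a).} Let $U=M^{-n}\sum_k\EX[e^{-\kappa L(k,n)}]$, and note that $e^{\kappa nm}M^n=e^{(1/2+o(1))\theta^2}$.
\begin{itemize}
\item If $\theta\to0$, the preceding limit with $\psi(u)=e^{-u}$ gives $U\sim1/(2\theta^2)$.
\item If $\theta\to\theta_0\in(0,\infty)$, then \eqref{eq:tail} gives uniform integrability and a summable bound. By (F1), $U\to\Phi(\theta_0)<\infty$.
\item If $\theta\to\infty$, the term $k=1$ of $U$ equals 1, and by \eqref{eq:tail} the others total $O(e^{-\theta^2/20})$.
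\end{itemize}
Now take a sequence of values of $\theta$ tending to $0$ or to $\infty$. For each value, choose $n$ so large that $U/\Phi(\theta)$ is close to 1 and \eqref{eq:regime} holds along the sequence. This shows that $\Phi$ has the two stated limits. Finally, $e^{\theta^2/2}\Phi(\theta)$ is finite and convex, so $\Phi$ is continuous. Hence $U\sim\Phi(\theta)$ along every subsequence on which $\theta$ converges in $[0,\infty]$. \hfill$\square$

\section{Proof of Theorem \ref{thm:path} for $\theta\to\infty$}
\label{app:strong}
Fix $\delta>0$ and a large $A$. Use one slot per station. Request a qubit every $\delta/\kappa$ time units, skipping a request if the generator is busy. A new qubit is lost if station 1 is not free, that is, empty with an idle server. Qubits are served at once and advance as soon as the next station is free. A qubit requested at time $a$ is discarded
\begin{enumerate}
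\item if a later qubit has been served at the preceding station and is waiting to advance; or
\item if it is in station $j$ after time $a+A/\kappa+j(m-\kappa\sigma^2/2)$.
\end{enumerate}

Tag the request at time $a$. Let $S_1,\dots,S_n$ be the service times of its qubit and $W$ its total waiting time. Its expected reward is $M^n\tilde\EX[e^{-\kappa W};\text{delivered}]$, where under $\tilde\PR$ only the $S_j$ are tilted, each with density $e^{-\kappa S}/M$. They then have mean $\tilde m=m-(1+o(1))\kappa\sigma^2$ and variance $(1+o(1))\sigma^2$.

Index the service times of earlier qubits by qubit and station. Index those of later qubits by order of service, as in Lemma~\ref{lem:upper}. Call the qubit requested at $a-r\delta/\kappa$ the $r$th predecessor, and put $j_r=\lceil A^2\sqrt r/\kappa^2\rceil$. The following four events hold together, except with $\tilde\PR$-probability $\eta_A+o(1)$, where $\eta_A\to0$ as $A\to\infty$.
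\begin{itemize}
\item The generator and station 1 are free at time $a$. This fails with probability at most $\sum_r\PR(D+S\ge r\delta/\kappa)=O(\kappa)$.
\item For all $j$, $|S_1+\dots+S_j-j\tilde m|\le A/(2\kappa)+j\kappa\sigma^2/4$. By the H\'ajek--R\'enyi inequality, this fails with probability $O(1/A)$.
\item For all $r$, the $r$th predecessor uses no station beyond $j_r$. By rule 2 and a Chernoff bound on its first $j_r$ services, this fails with probability at most $\sum_re^{-cA^2\sqrt r}$.
\item For all $r$, each of these $j_r$ services is at most $\sqrt{r/\kappa}$. By the exponential moment, this fails with probability $o(1)$.
\end{itemize}
Work on these events. The $r$th predecessor leaves station $j\le j_r$ free by time $a+jm+(A-r\delta)/\kappa+\sqrt{r/\kappa}$. The tagged qubit does not need that station before $a+(j-1)m-A/(2\kappa)-2j_r\kappa\sigma^2$. So only the first $r_0=r_0(A,\delta)$ predecessors can obstruct it. By rule 1, each does so at most once. Hence $\kappa W\le r_0^{3/2}\sqrt\kappa\to0$. Since also $\kappa D=o_P(1)$, rule 2 removes the tagged qubit only with probability $o(1)$.

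Let $S'_j$ be the first service at station $j$ of any later qubit. No later qubit finishes station $j-1$ before $a+\delta/\kappa+S'_1+\dots+S'_{j-1}$. So rule 1 removes the tagged qubit only if, for some $j$,
\[
\kappa\sum_{h=2}^j(S_h-S'_{h-1})\ge\delta-\kappa(D+S_1+W).
\]
The right side is $\delta-o_P(1)$. The exponential of the left side is a martingale of mean one, because $\tilde\EX[e^{\kappa S_h}]=1/M$. By the maximal inequality, the probability of removal is at most $e^{-\delta}+o(1)$.

All bounds are uniform in the tagged request. Therefore
\[
\liminf\frac{G_1^*}{\kappa M^n}\ge\frac{1-e^{-\delta}-\eta_A}{\delta}.
\]
Let $A\to\infty$ and then $\delta\to0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:net}}
\label{app:net}
We may assume $w_r\le1$. Let $p$ be the number of edges. The lemmas apply to edge $e$ with $b_en$ in place of $n$, with $D=0$, and with entry into the edge in place of birth.

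Consider the finite program with variables $x(P,\mathbf l)\ge0$, for $P\in\mathcal P$ and $\mathbf l\in\{1,\dots,J\}^P$:
\begin{align*}
V_{\delta,J}=\max\ &\sum_{P,\mathbf l}w_P\,x(P,\mathbf l)\exp\Big(-\delta\sum_{e\in P}l_e\Big)\\
\text{s.t. }&\sum_{P\ni e,\ \mathbf l:\,l_e=l}x(P,\mathbf l)\le\frac{\delta}{2v_e}\quad\text{for all }e,l .
\end{align*}
Spreading $x(P,\mathbf l)$ uniformly over the box $\prod_e[(l_e-1)\delta,l_e\delta]$ gives a feasible point of \eqref{eq:LP}. Conversely, the box masses of a feasible point of \eqref{eq:LP} are feasible here. Hence
\begin{equation}\label{eq:discrete}
V_{\delta,J}\le V\le e^{p\delta}V_{\delta,J}+e^{-J\delta}\sum_e\frac1{2v_e}.
\end{equation}

\emph{Achievability.} Take an optimal $x$ and a small $\varepsilon<\delta/4$. For each $(P,\mathbf l)$, plan a periodic stream of qubits of rate $x(P,\mathbf l)/(\kappa n)$. Give each qubit a nominal time at every junction of $P$, with increment $\ell_e+l_e\delta/\kappa$ across edge $e$.

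Run the policy of Lemma~\ref{lem:table} on every edge. Each class of edge $e$ then has release rate $\delta/(2\kappa nv_e)$. The nominal arrivals for a class form a fixed number of periodic streams of no larger total rate. Assign them, in order, to the next unused release times. Each waits $O(\kappa n)=o(1/\kappa)$.

If a release time has no qubit, the controller runs a dummy and draws its service times itself. Every edge then has exactly the law of Lemma~\ref{lem:table}. A qubit that meets the bound of that lemma reaches the next junction by its nominal time. The others are discarded, at total rate $O(\varepsilon)/(\kappa n)$ for fixed $\delta$ and $J$.

Submit each request $\varepsilon/\kappa$ before its first nominal time, and let the generator handle requests in order. They form at most $C$ periodic streams whose total rate tends to zero. So for large $n$, the time to complete one is stochastically at most
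\[
\sup_k\{D_1+\dots+D_k-(k-C)^+(\EX[D]+1)\},
\]
which is finite and does not depend on $n$. Thus only a fraction $o(1)$ of the qubits is generated late.

Each remaining qubit earns at least $\exp(-\kappa\tau_r-\delta\sum_el_e-\varepsilon)$. Letting $\varepsilon\to0$ shows that the lower limit in the theorem is at least $V_{\delta,J}$. By \eqref{eq:discrete}, it is at least $V$.

\emph{Converse.} Fix $\varepsilon\le1/p$, $\delta>0$, and $J$ with $e^{-J\delta/2}\le\varepsilon$. Linear programming duality gives functions $h_e\ge0$ on the grid $\{\delta,\dots,J\delta\}$ such that
\begin{equation}\label{eq:dual}
\sum_{e\in P}h_e(u_e)\ge w_P\exp\Big(-\sum_{e\in P}u_e\Big)
\end{equation}
for all $P\in\mathcal P$ and all grid points, and $\sum_{e,l}\delta h_e(l\delta)/(2v_e)=V_{\delta,J}$.

One edge at a time, redefine $h_e(u)$ for every real $u$. Take it to be the least non-negative number that satisfies \eqref{eq:dual} for all $P\ni e$, with $u_e=u$ and the other coordinates on the grid. This keeps \eqref{eq:dual} valid on the grid and increases no grid value.

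Each $h_e$ is now the maximum of zero and finitely many functions $c_1\exp(-u)-c_2$ with $0\le c_1\le1$ and $c_2\ge0$. So it is convex and non-increasing, and both $h_e$ and $|h_e'|$ are at most $\exp(-u)$. Put
\[
H_e(u)=e^{p\delta}h_e(u)+\varepsilon e^{-u/2}+e^{-u/\varepsilon}.
\]

Suppose a qubit of user $r$ follows a route $P$, shortest or not, and spends time $\ell_e+u_e/\kappa$ on edge $e$. Its reward, multiplied by $w_re^{\kappa\tau_r}$, is at most $c_P\exp(-\sum_{e\in P}u_e)$. Here $c_P=w_P$ for shortest routes. For the other routes $c_P\le\varepsilon$ when $n$ is large, because $\kappa n\to\infty$. We claim that
\[
c_P\exp\Big(-\sum_{e\in P}u_e\Big)\le\sum_{e\in P}H_e(u_e).
\]
If some $u_e$ is negative, the third term of $H_e$ at the smallest $u_e$ suffices. Otherwise, if $P$ is not shortest or some $u_e$ exceeds $J\delta$, the second term at the largest $u_e$ suffices. In the remaining case, round every $u_e$ up to the grid and use \eqref{eq:dual}.

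Sum over delivered qubits and apply Lemma~\ref{lem:limits}(d) on each edge. The upper limit in the theorem is at most
\[
\sum_e\frac1{2v_e}\int_0^\infty H_e(u)\,du\le e^{p\delta}\big(V_{\delta,J}+O(\delta+\varepsilon)\big).
\]
Use \eqref{eq:discrete} and let $\delta,\varepsilon\to0$. \hfill$\square$

\end{document}
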